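\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\BP}{\mathbb P}
\newcommand{\BE}{\mathbb E}
\newcommand{\I}{\mathbf 1}
\newcommand{\te}{\mathrm e}
\newcommand{\ti}{\mathrm i}
\newcommand{\D}{\mathrm d}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cum}{Cum}
\numberwithin{equation}{section}

\begin{document}

\title{A phase transition for tests of hyperuniformity\\ against sparse thinning in the plane}
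\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine how much power a test for hyperuniformity can guarantee
against sparse independent thinning. We consider stationary planar point
processes of unit intensity whose structure factor is $t|k|^2+o(|k|^2)$,
for a given $t>0$, and whose smooth linear statistics are asymptotically
normal. One sample is observed in a square of side length $L\to\infty$.
Under the alternative, each point is deleted with probability
$\lambda/L^2$. We prove that the best asymptotic power that can be
guaranteed on this class is the Neyman--Pearson power in an explicit
Gaussian model. The bound on the power holds for all tests based on the
point pattern, and it comes from a single example: the zeros of the
Gaussian entire function with independent Gaussian perturbations. The
answer has a phase transition at $t=1/(8\pi)$. Up to and including this
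value, one missing point at an unknown position can be detected with
vanishing error probabilities, for every process in the class. Above this
value, the laws of the complete and the thinned sample of our example are
mutually contiguous for each fixed $\lambda$.
\end{abstract}

\section{Introduction}

A stationary point process is {\em hyperuniform} if the variance of the
number of points in a large ball is of smaller order than the volume of
the ball \cite{TS03,Tor18}. Under mild assumptions, this means that its
{\em structure factor} $S$ vanishes at the origin. An experiment or a
simulation often produces only one large pattern, so one would like to
know how small a value of $S(0)$ a single sample can reveal.

Klatt, Last and Henze \cite{KLH} proposed a likelihood ratio test for this
purpose. In its default form, it fits the expansion
\begin{align}\label{eS}
S(k)=s+t|k|^2+o(|k|^2),\quad\text{as $k\to0$},
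\end{align}
to the empirical scattering intensities and tests the hypothesis $s=0$.
To measure its power, they take a hyperuniform planar process of unit
intensity in a square of side length $L$ and delete each point
independently with probability $s$. The thinned process has $S(0)=s$. The
power reported in \cite[Table 1]{KLH} is essentially a function of the
mean number $\lambda=sL^2$ of deleted points. At level $\zeta=0.05$, it is
$0.20$, $0.63$ and $0.93$ for $\lambda=1$, $4$ and $9$. An oracle that is
told whether any point has been deleted has asymptotic power
\begin{align}\label{eoracle}
1-(1-\zeta)\te^{-\lambda},
\end{align}
which gives $0.65$, $0.98$ and more than $0.999$. How much of this gap can
a better test close?

Other work on inference for hyperuniformity includes the test of
\cite{HGBL23}, estimators of the hyperuniformity exponent \cite{MBL26},
and minimax rates for estimating the structure factor \cite{Mas25}. The
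recent single-sample test of \cite{Bjo26} is consistent against each fixed
$s>0$ under a low-frequency model. These results do not address the
deletion of a bounded number of points. Such deletions are studied in the
theory of rigidity and deletion tolerance \cite{HS13,GP17,PS14}. In
particular, the criterion of Ghosh and Peres \cite{GP17} shows that, for a
planar process with $S(k)\le C|k|^2$, a point missing from a {\em fixed
bounded region} can be detected. Under thinning, however, the missing
point can be anywhere in a region of area $L^2$. We will see that the cost
of this search is of exactly the same order as the signal.

In this paper, we answer the above question asymptotically for the class
$\cG_t$ of planar processes of unit intensity that satisfy \eqref{eS} with
$s=0$ and a given $t>0$, and whose smooth linear statistics obey the
corresponding central limit theorem. We identify the best power
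$p^*(t,\lambda,\zeta)$ that can be guaranteed on $\cG_t$
(Theorem~\ref{tenvelope}). It equals the oracle power \eqref{eoracle} if
and only if
\begin{align*}
t\le t_c:=\frac1{8\pi}\approx0.0398
\end{align*}
(Theorem~\ref{ttransition}). For $t\le t_c$, a single point deleted at
random can be detected, whatever the process in $\cG_t$. For each $t>t_c$,
we exhibit an isotropic, Brillinger mixing process in $\cG_t$ for which no
test can do this. For that process, and for any fixed $\lambda$, a test
whose level tends to zero also has power tending to zero
(Corollary~\ref{cone}). To our knowledge, neither the optimal power nor
this transition has been established before. The critical value lies in
the range met in practice: the Ginibre process has $t=2t_c$, and the
matching process used in \cite[Table 1]{KLH} has $t\approx0.05$. We do
not, however, determine the optimal power for these two particular
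processes.

We now describe the contents and the origin of the methods.
Section~\ref{sprelim} introduces $\cG_t$ and gives a cumulant condition
for membership. Section~\ref{senvelope} defines a limiting model, in which
Poisson many Dirac masses are subtracted from the Laplacian of a Gaussian
free field, and states the main results. Within this Gaussian model, the
value $t_c$ is not new. It is Kahane's threshold for Gaussian
multiplicative chaos \cite{Kah85}, read through the correspondence between
chaos and random shifts of a Gaussian measure \cite{Sha16}. An analogous
threshold governs the detection of a path in a tree \cite{ACHZ08}, and
chaos has been used to study the potential of the Ginibre ensemble
\cite{Lam20}. Our main task is to show that there is a point process whose
local structure gives a test no advantage over the Gaussian model.

In Section~\ref{sscan}, we construct a multiscale scan test for
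$t\le t_c$. It searches for an unusually thick point of the potential, in
the sense of \cite{HMP10}. We also show that, in the periodic version of
the limiting model, tests based on scattering intensities alone miss the
oracle power for every $t>0$.

Section~\ref{szeros} presents the example, which is built from the zeros
of the Gaussian entire function \cite{HKPV09}. The key tool is
Lemma~\ref{lmove}. It describes how each zero moves when the Taylor
coefficients are multiplied by a slowly varying sequence. In
Section~\ref{sarbitrary}, we use this lemma twice. A real multiplier shows
that deleting a zero has the same effect in distribution as pushing all
zeros radially outwards. This turns the likelihood ratio into a
multiplicative chaos. Multipliers of modulus one show that the
divergence-free part of the perturbations is asymptotically unobservable.
Together, these facts represent the limit of any sequence of tests as a
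test in the Gaussian model, in the spirit of Le Cam's theory
\cite[Chapter 15]{vdV98}. We close with some remarks and open problems.
Two proofs are given in the appendices.

\section{Preliminaries}\label{sprelim}

We identify $\R^2$ with $\C$, write $x\cdot y$ for the Euclidean inner
product, and let $B(x,r)$ be the open disc with center $x$ and radius $r$.
Let $W:=[-1/2,1/2]^2$ and $W_L:=LW$. Limits as $L\to\infty$ are taken
along an arbitrary sequence. The letter $C$ denotes constants that may
change from line to line.

Let $\eta$ be a stationary, locally square integrable, simple point
process on $\R^2$ with intensity $1$. We write $\eta(B)$ for the number of
points in $B$ and $\eta(h):=\sum_{y\in\eta}h(y)$. As in \cite{KLH}, we
denote the reduced factorial cumulant measures, when they exist, by
$\beta^!_m$, $m\ge2$. The process is {\em Brillinger mixing} if each of
them has finite total variation. If $\beta_2^!$ has finite total
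variation, then $S(k)=1+\int\te^{-\ti k\cdot x}\,\beta_2^!(\D x)$ and
\begin{align}\label{evar}
\Var\eta(h)=\frac1{(2\pi)^2}\int|\hat h(k)|^2S(k)\,\D k
\end{align}
for Schwartz functions $h$. In general, $S$ denotes the density of the
Bartlett spectral measure near the origin.

For a locally finite set $\mu$ and a real function
$h\in C_c^\infty(\R^2)$, put
\begin{align*}
\Phi_L(\mu,h):=\sum_{y\in\mu}h(y/L)-L^2\int h(x)\,\D x.
\end{align*}
Given $t>0$, let $\cG_t$ be the class of all $\eta$ as above that satisfy
\eqref{eS} with $s=0$ and
\begin{align}\label{eclt}
\Phi_L(\eta,h)\overset{d}{\longrightarrow}
N\big(0,t\|\nabla h\|_2^2\big),\quad h\in C_c^\infty(\R^2).
\end{align}
There is no normalizing factor in \eqref{eclt}. A single point therefore
contributes as much as the fluctuations of the whole sample.

The following criterion shows that $\cG_t$ is a natural class. It is a
variant of known results based on sum rules; see \cite{MY80,RV07,KY24}. We
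include a short proof in Subsection~\ref{aclt}.

\begin{proposition}\label{pclt}
Suppose that $\eta(B)$ has finite moments of all orders for bounded $B$,
that \eqref{eS} holds with $s=0$ and $t>0$, and that
\begin{align}\label{ebrill}
\int\big(1+|y_1|^2+\dots+|y_{m-1}|^2\big)\,
|\beta_m^!|(\D(y_1,\dots,y_{m-1}))<\infty,\quad m\ge2.
\end{align}
Then $\eta\in\cG_t$.
\end{proposition}

\begin{example}
The Ginibre process of unit intensity has $S(k)=1-\te^{-|k|^2/(4\pi)}$.
Its cumulant densities are sums of cyclic products of a kernel with
Gaussian decay, so \eqref{ebrill} holds. Hence it belongs to
$\cG_{1/(4\pi)}$.
\end{example}

A {\em statistic} is a sequence $(\chi_L)$ of measurable complex-valued
functions of a locally finite set $\mu$, bounded uniformly in $L$, such
that $\chi_L(\mu)$ depends only on $\mu\cap W_L$. A {\em test} is a
statistic $(\varphi_L)$ with values in $[0,1]$, interpreted as rejection
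probabilities. It has {\em asymptotic level} $\zeta$ for $\eta$ if
$\limsup_L\BE\varphi_L(\eta)\le\zeta$. We define the deletion operator by
\begin{align*}
D_L\chi_L(\mu):=\frac1{\mu(W_L)}\sum_{y\in\mu\cap W_L}\chi_L(\mu\setminus\{y\}),
\end{align*}
with $D_L\chi_L(\mu):=\chi_L(\mu)$ if $\mu(W_L)=0$. Thus $D_L^n$ averages
over the removal of $n$ points drawn from the window without replacement.

Let $\eta\in\cG_t$. Dividing \eqref{eclt} by $L^2$ shows that
\begin{align}\label{elln}
L^{-2}\sum_{y\in\eta}\delta_{y/L}\longrightarrow\text{Lebesgue measure}
\end{align}
vaguely, in probability. In particular, $\eta(W_L)/L^2\to1$ in
probability, and also in $L^1(\BP)$, because the mean is $1$. For
$\lambda>0$, let $\eta_{L,\lambda}$ arise from $\eta$ by deleting each
point independently with probability $\lambda/L^2$. Given $\eta$, the
number of points deleted from $W_L$ is binomial. Poisson approximation
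therefore gives, for each test,
\begin{align}\label{epoisson}
\BE\varphi_L(\eta_{L,\lambda})
=\sum_{n=0}^\infty\te^{-\lambda}\frac{\lambda^n}{n!}\,\BE D_L^n\varphi_L(\eta)+o(1).
\end{align}
Bounding the expectations with $n\ge1$ by $1$, we see that no test of
asymptotic level $\zeta$ has asymptotic power above \eqref{eoracle}.

\section{The asymptotic power envelope}\label{senvelope}

Let $\cD$ be the space of smooth real functions with compact support in
the interior of $W$. Let $X$ be white noise on $H:=L^2(W;\R^2)$, that is,
a centered Gaussian family with $\BE X(V)X(V')=\langle V,V'\rangle$ for
$V,V'\in H$. Define
\begin{align}\label{ePhi}
\Phi(h):=\sqrt t\,X(\nabla h),\quad h\in\cD.
\end{align}
We regard $\Phi$ and $\Phi_L(\mu):=(\Phi_L(\mu,h))_{h\in\cD}$ as elements
of $\R^{\cD}$, equipped with the product $\sigma$-field, and we write
$\delta_z(h):=h(z)$. Let $P_n$ be the law of
$\Phi-\delta_{z_1}-\dots-\delta_{z_n}$, where $z_1,\dots,z_n$ are
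independent uniform points of $W$, independent of $\Phi$. Put
\begin{align*}
P:=P_0,\qquad Q:=\sum_{n=0}^\infty\te^{-\lambda}\frac{\lambda^n}{n!}P_n.
\end{align*}
The {\em power envelope} of the limiting model is
\begin{align}\label{epstar}
p^*(t,\lambda,\zeta):=\max\Big\{\int\varphi\,\D Q:\
0\le\varphi\le1,\ \int\varphi\,\D P\le\zeta\Big\}.
\end{align}
The maximum exists by the Neyman--Pearson lemma, and it is at most
\eqref{eoracle}.

Our example is defined as follows. Let $\xi_0,\xi_1,\dots$ be independent
complex random variables with density $\pi^{-1}\te^{-|z|^2}$, and set
\begin{align*}
F(z):=\sum_{n=0}^\infty\xi_n\frac{z^n}{\sqrt{n!}},\qquad
\Xi:=\{x\in\C:F(\sqrt\pi x)=0\}.
\end{align*}
Given $F$, attach independent standard normal vectors $Y_x\in\R^2$ to the
points $x\in\Xi$, and let
\begin{align}\label{eexample}
\eta^{(t)}:=\{x+\sqrt t\,Y_x:x\in\Xi\}.
\end{align}
We verify in Section~\ref{szeros} that $\eta^{(t)}$ is isotropic,
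satisfies \eqref{ebrill}, and belongs to $\cG_t$.

\begin{theorem}\label{tenvelope}
Let $t,\lambda>0$ and $\zeta\in(0,1)$.
\begin{enumerate}
\item[a)] For each $\varepsilon>0$, there is a test $(\varphi_L)$ that,
for every $\eta\in\cG_t$, has asymptotic level $\zeta$ and satisfies
\[
\lim_{L\to\infty}\BE\varphi_L(\eta_{L,\lambda})\ge p^*(t,\lambda,\zeta)-\varepsilon.
\]
\item[b)] Let $\eta=\eta^{(t)}$. Then every test $(\varphi_L)$ of
asymptotic level $\zeta$ for $\eta$ satisfies
\[
\limsup_{L\to\infty}\BE\varphi_L(\eta_{L,\lambda})\le p^*(t,\lambda,\zeta).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{ttransition}
Let $\lambda>0$ and $\zeta\in(0,1)$.
\begin{enumerate}
\item[a)] If $0<t\le t_c$, then $p^*(t,\lambda,\zeta)=1-(1-\zeta)\te^{-\lambda}$.
\item[b)] If $t>t_c$, then $P$, $P_1$ and $Q$ are equivalent. Moreover,
$p^*(t,\lambda,\zeta)<1-(1-\zeta)\te^{-\lambda}$, and
$p^*(t,\lambda,\zeta)\to0$ as $\zeta\to0$.
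\end{enumerate}
\end{theorem}

Recall that two sequences of laws are {\em mutually contiguous} if the
same sequences of events have probability tending to zero under both.

\begin{corollary}\label{cone}
Let $\eta_L^-$ arise from $\eta\cap W_L$ by removing one uniformly chosen
point.
\begin{enumerate}
\item[a)] If $0<t\le t_c$ and $\eta\in\cG_t$, then the total variation
distance between the laws of $\eta\cap W_L$ and $\eta_L^-$ tends to $1$.
\item[b)] If $t>t_c$ and $\eta=\eta^{(t)}$, then, for each $\lambda>0$,
the laws of $\eta\cap W_L$, $\eta_L^-$ and $\eta_{L,\lambda}\cap W_L$ are
mutually contiguous.
\end{enumerate}
\end{corollary}

We prove Theorem~\ref{tenvelope}\,a) now. The other two parts a) are
proved in Section~\ref{sscan}, and the three parts b) in
Section~\ref{sarbitrary}.

\begin{proof}[Proof of Theorem~\ref{tenvelope}\,a)]
Draw $n$ points from $\eta\cap W_L$ without replacement and divide them by
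$L$. By \eqref{elln}, their conditional law given $\eta$ converges weakly,
in probability, to the uniform distribution on $W^n$. With \eqref{eclt}
and the Cram\'er--Wold device, this yields
\begin{align}\label{efidi}
\BE D_L^n(\varphi\circ\Phi_L)(\eta)\to\int\varphi\,\D P_n,\quad n\ge0,
\end{align}
for every bounded continuous $\varphi$ that depends on finitely many
coordinates. Such functions are dense in $L^1(P+Q)$. Choose one with
values in $[0,1]$ at distance at most $\delta$ from a maximizer in
\eqref{epstar}, and multiply it by $\zeta/(\zeta+\delta)$. For small
$\delta$, the resulting function $\varphi$ satisfies
$\int\varphi\,\D P\le\zeta$ and $\int\varphi\,\D Q\ge p^*-\varepsilon$. By
\eqref{epoisson} and \eqref{efidi}, the test $\varphi\circ\Phi_L$ has the
required properties.
\end{proof}

\begin{remark}
The tests in Theorem~\ref{tenvelope} may depend on $t$, on $\lambda$ and
on the intensity. In part b), they may use the entire law of $\eta$. The
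test of the next section, which covers $t\le t_c$, uses none of this
information. For a process of intensity $\gamma$, rescaling shows that the
quantity to be compared with $t_c$ is $\gamma t$.
\end{remark}

\section{A scan test up to the critical value}\label{sscan}

Fix a smooth radial function $q$ with compact support in $B(0,1)$ such
that $q=1$ on $B(0,1/2)$ and $\int q(x)\,\D x=0$. For $n,j\in\N$, let
\begin{align*}
h_{n,j}(x):=\int_n^{n+j}q(\te^rx)\,\D r,\qquad
\Gamma_{n,j}:=\big\{z\in\tfrac12\te^{-n-j}\Z^2:B(z,\te^{-n})\subset W\big\}.
\end{align*}
The function $h_{n,j}$ is supported in $B(0,\te^{-n})$, equals $j$ on
$B(0,\te^{-n-j}/2)$, and has integral zero. Define
\begin{align*}
T_n(\Psi):=\max_{1\le j\le n^3}\ \max_{z\in\Gamma_{n,j}}
\big(-\Psi(h_{n,j}(\cdot-z))-j\big),\quad\Psi\in\R^{\cD}.
\end{align*}
The {\em scan test} rejects a sample $\mu$ if $T_n(\Phi_L(\mu))>n$.

\begin{proposition}\label{pscan}
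If $0<t\le t_c$, then $P(T_n\ge n)\to0$ and $P_m(T_n>n)\to1$ as
$n\to\infty$, for each $m\ge1$.
\end{proposition}

\begin{proof}
We have $x\cdot\nabla h_{n,j}(x)=q(\te^{n+j}x)-q(\te^nx)$. Hence
$\nabla h_{n,j}$ agrees with
\begin{align*}
g_{n,j}(x):=-\frac{x}{|x|^2}\,\I\{\te^{-n-j}<|x|\le\te^{-n}\}
\end{align*}
outside two annuli whose radii have ratio $2$. On these annuli, both
fields are bounded by $C/|x|$. Using also Minkowski's inequality for the
second derivatives, we obtain
\begin{align}\label{eenergy}
\|\nabla h_{n,j}\|_2^2\le2\pi(j+c),\qquad
\|\nabla h_{n,j}-g_{n,j}\|_2\le c,\qquad
\|\nabla^2h_{n,j}\|_2\le c\,\te^{n+j},
\end{align}
where $c>0$ depends only on $q$.

Since $2\pi t\le1/4$, the variance of $\Phi(h_{n,j}(\cdot-z))$ is at most
$(j+c)/4$. Therefore
\begin{align*}
\BP\big(-\Phi(h_{n,j}(\cdot-z))\ge j+n\big)
\le\exp\Big(-\frac{2(j+n)^2}{j+c}\Big)\le\te^{-2j-4n+2c},
\end{align*}
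where we used $a^2/b\ge2a-b$ for $b>0$. The set $\Gamma_{n,j}$ has at most
$C\te^{2n+2j}$ elements, so $P(T_n\ge n)\le Cn^3\te^{-2n}$.

For the second assertion, condition on the deleted points
$z_1,\dots,z_m$. Almost surely, they are distinct interior points of $W$.
Let $y_j$ be a point of $\frac12\te^{-n-j}\Z^2$ nearest to $z_1$, so that
$|y_j-z_1|<\te^{-n-j}/2$. If $n$ is large, then for all $j$ we have
$y_j\in\Gamma_{n,j}$, $h_{n,j}(z_1-y_j)=j$, and $h_{n,j}(z_i-y_j)=0$ for
$i\ge2$. Consequently,
\begin{align*}
T_n(\Phi-\delta_{z_1}-\dots-\delta_{z_m})
\ge\max_{j\le n^3}\big(-\Phi(h_{n,j}(\cdot-y_j))\big)
=\max_{j\le n^3}(A_j+E_j),
\end{align*}
where $A_j:=-\sqrt t\,X(g_{n,j}(\cdot-z_1))$ and $E_j$ is the remainder.
By the last two bounds in \eqref{eenergy}, the $E_j$ are centered Gaussian
variables with uniformly bounded variances. Hence
$\BP(\max_{j\le n^3}|E_j|>n)\to0$. The sequence $(A_j)$ is a random walk
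with $N(0,2\pi t)$ steps. As $n=o(n^{3/2})$, Donsker's theorem gives
$\BP(\max_{j\le n^3}A_j>2n)\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ttransition}\,a) and Corollary~\ref{cone}\,a)]
In the limiting model, reject if $T_n>n$, and otherwise reject with
probability $\zeta-P(T_n>n)$. For large $n$ this defines a test of level
$\zeta$, and its power tends to \eqref{eoracle}. Next, \eqref{efidi} and
the portmanteau theorem show that the lower limit of the total variation
distance in the corollary is at least $P_1(T_n>n)-P(T_n\ge n)$, for each
$n$. This tends to $1$.
\end{proof}

The scan test uses the phases of the Fourier coefficients, which the
scattering intensity discards. To see the effect of this, consider the
periodic version of the limiting model. Here one observes
\begin{align*}
\widehat\Psi(m):=2\pi\sqrt t\,|m|Z_m-\sum_{i=1}^n\te^{-2\pi\ti m\cdot z_i},
\end{align*}
where $m$ runs through $\Z^2\setminus\{0\}$ modulo sign and the $Z_m$ are
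independent copies of $\xi_0$. Since the functions $h_{n,j}$ have integral
zero, the scan statistic can be computed from these coefficients, and
Proposition~\ref{pscan} applies. Without deletions, the variables
$L^{-2}|\widehat\Psi(m)|^2$ are the independent exponential scattering
intensities of \cite[Section 6]{KLH} at the wave vectors $2\pi m/L$.

\begin{proposition}\label{pphase}
For each $t>0$ and all $z_1,\dots,z_n\in W$, the law of
$(|\widehat\Psi(m)|)_m$ is equivalent to its law without deletions.
\end{proposition}

\begin{proof}
For $c\in\C$, the law of $|\xi_0+c|$ has a positive density with respect
to that of $|\xi_0|$. Evaluated at $|\xi_0|$, it equals
$\frac1{2\pi}\int_0^{2\pi}\exp(2\operatorname{Re}(\bar c\,\te^{\ti\theta}\xi_0)-|c|^2)\,\D\theta$.
Its second moment is
\begin{align*}
\frac1{2\pi}\int_0^{2\pi}\te^{2|c|^2\cos\theta}\,\D\theta\le\te^{|c|^4}.
\end{align*}
The $m$-th coefficient corresponds to a shift with
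$|c_m|\le n/(2\pi\sqrt t\,|m|)$, so $\sum_m|c_m|^4<\infty$. The products of
the densities are thus bounded in $L^2$, and Kakutani's theorem gives the
result.
\end{proof}

In the periodic model, therefore, no function of the scattering
intensities detects a deletion without error, even when $t\le t_c$.

\section{Perturbed zeros of the Gaussian entire function}\label{szeros}

For an entire function $f$ and $w\in\C$, let
\begin{align*}
f_w(z):=f(w+z)\,\te^{-z\bar w-|w|^2/2}.
\end{align*}
We use the following known facts.
\begin{enumerate}
\item[(i)] Each $F_w$ has the law of $F$. The process $\Xi$ is simple,
stationary, isotropic and ergodic, and it has intensity $1$
\cite[Chapter 2]{HKPV09}.
\item[(ii)] The truncated correlation functions of $\Xi$, which are the
densities of its factorial cumulant measures, are bounded and decay faster
than any power of the diameter of the set of arguments \cite{NS12}.
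\item[(iii)] The structure factor of $\Xi$ satisfies $S_\Xi(k)\le C|k|^4$
\cite{FH99,NS11}.
\item[(iv)] The reduced Palm distribution at $0$ of the zero set of $F$ is
the law of the zero set of
\begin{align}\label{epalm}
\hat\xi+\sum_{n=1}^\infty\xi_n\frac{z^n}{\sqrt{(n+1)!}},
\end{align}
where $\hat\xi$ is independent of $F$ and has density
$\pi^{-1}|z|^2\te^{-|z|^2}$; see, e.g., \cite{Gho16}. Indeed, by the
Kac--Rice formula, one sets $\xi_0=0$, biases by $|\xi_1|^2$, and divides
by $z$.
\end{enumerate}

The factorial cumulant measures of $\eta^{(t)}$ arise from those of $\Xi$
by convolution with a Gaussian density in each variable. By (ii), they
satisfy \eqref{ebrill}. By (iii), the structure factor of $\eta^{(t)}$ is
\begin{align*}
1-\te^{-t|k|^2}+\te^{-t|k|^2}S_\Xi(k)=t|k|^2+O(|k|^4).
\end{align*}
Thus $\eta^{(t)}$ is isotropic and Brillinger mixing, and it belongs to
$\cG_t$ by Proposition~\ref{pclt}.

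Apart from its constant term, \eqref{epalm} is obtained from $F$ by
multiplying the $n$-th coefficient by $(n+1)^{-1/2}$. The next lemma
tracks the zeros under a general operation of this kind. Its proof is
given in Subsection~\ref{amove}.

\begin{lemma}\label{lmove}
Let $c_0\ge1$, and let $\psi\colon[0,\infty)\to\C$ be twice continuously
differentiable with
\begin{align}\label{epsi}
|\psi(0)|\le c_0,\qquad(1+r)|\psi'(r)|\le c_0,\qquad(1+r)^2|\psi''(r)|\le c_0.
\end{align}
Let $\xi'$ be a complex random variable, possibly dependent on $F$, with
$\BE|\xi'|^2\le2$, and set
\begin{align*}
G(z):=\xi'+\sum_{n=1}^\infty\te^{\psi(n)}\xi_n\frac{z^n}{\sqrt{n!}}.
\end{align*}
Then, almost surely, there are a number $R\in[1,\infty)$ and a bijection
$\tau$ from the zeros of $F$ to the zeros of $G$, counted with
multiplicity, such that $|\tau(x)-x|\le3R$ for all zeros $x$ of $F$, and
\begin{align}\label{emove}
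\big|\tau(x)-x+x\psi'(|x|^2)\big|\le|x|^{-5/4}\quad\text{if $|x|\ge R$}.
\end{align}
Both $R$ and $\tau$ are measurable functions of $(F,\xi')$, and
$\BP(R>r)\le Cr^{-1/2}$, where $C$ depends only on $c_0$.
\end{lemma}

\section{Asymptotic behavior of arbitrary tests}\label{sarbitrary}

In this section, $\eta=\eta^{(t)}$. Let
\begin{align*}
I_L:=\Xi\cap W_{L+\sqrt L},\qquad H_L:=(\R^2)^{I_L},
\end{align*}
and equip $H_L$ with the Euclidean inner product. Given $F$, the vector
$Y:=(Y_x)_{x\in I_L}$ is standard normal in $H_L$. For a statistic
$(\chi_L)$, put
\begin{align*}
\tilde\chi_L(y):=\chi_L\big(\{x+\sqrt t\,y_x:x\in I_L\}\big),\quad y\in H_L.
\end{align*}
By Campbell's formula, with probability tending to $1$, each
$x\in\Xi\setminus I_L$ satisfies
$\sqrt t\,|Y_x|<\operatorname{dist}(x,W_L)/2$. On this event,
\begin{align}\label{elocal}
\chi_L\big(\{x+d(x)+\sqrt t\,Y_x:x\in\Xi\}\big)=\tilde\chi_L(Y+d/\sqrt t)
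\quad\text{whenever }\sup_{x\in\Xi}|d(x)|\le\frac{\sqrt L}4,
\end{align}
where $d$ is restricted to $I_L$ on the right-hand side.

For a smooth vector field $V$ on $\R^2$, define
\begin{align*}
V_L:=\big(L^{-1}V(x/L)\big)_{x\in I_L}\in H_L,\qquad X_L(V):=\langle Y,V_L\rangle.
\end{align*}
By the ergodic theorem, $\Xi$ satisfies \eqref{elln} almost surely. Hence,
almost surely,
\begin{align}\label{egram}
\langle V_L,V'_L\rangle\to\langle V,V'\rangle
\end{align}
for all smooth $V,V'$, where the right-hand side is the inner product in
$H$. It follows that $X_L$ converges to $X$ in finite-dimensional
distributions. Moreover,
\begin{align}\label{elinear}
\BE\big(\Phi_L(\eta,h)-\sqrt t\,X_L(\nabla h)\big)^2=O(L^{-2}),\quad h\in\cD.
\end{align}
To see this, let $h_L:=h(\cdot/L)$, and note that the difference is
centered. By \eqref{evar} and (iii), its conditional mean given $\Xi$ has
variance at most $C\|\Delta h_L\|_2^2$. By Campbell's and Taylor's
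formulas, its expected conditional variance is at most
$C\|\nabla^2h_L\|_2^2$. Both bounds are $O(L^{-2})$.

\subsection{The divergence-free part of the perturbations}

\begin{lemma}\label{lsuff}
Let $(\chi_L)$ be a statistic. Every subsequence has a further subsequence
along which $(\chi_L(\eta),X_L)$ converges in finite-dimensional
distributions to some pair $(\chi^*,X)$. Each such limit satisfies
\begin{align*}
\BE[\chi^*\mid X]=\BE[\chi^*\mid\Phi],
\end{align*}
where $\Phi$ is defined by \eqref{ePhi}.
\end{lemma}

\begin{proof}
By tightness and a diagonal argument, we obtain joint convergence for a
countable set of smooth fields that is dense in $H$. It extends to all
smooth fields because $\BE X_L(V)^2\to\|V\|^2$. Fix a limit, and define the
continuous function
\begin{align*}
\Lambda(V):=\BE\big[\chi^*\exp\big(\ti X(V)+\|V\|^2/2\big)\big],\quad V\in H.
\end{align*}
For $a\in\C$ with $|a|>2$, consider the vector field
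$U^a(y):=\ti(y-a)\te^{-|y-a|^2}$, which rotates around $a$. We first show
that
\begin{align}\label{einv}
\Lambda(V+\sigma U^a)=\Lambda(V),\quad V\in H,\ \sigma\in\R.
\end{align}
By continuity, we may assume that $V$ is smooth and supported in the
interior of $W$. Write $U:=U^a$, and fix $\theta\in\R$. Apply
Lemma~\ref{lmove} to $F_w$, where $w:=\sqrt\pi La$, with
\begin{align*}
\psi(r):=\ti\pi\sqrt t\,\theta\,\te^{-r/(\pi L^2)},\qquad\xi':=\te^{\psi(0)}F_w(0).
\end{align*}
Condition \eqref{epsi} holds uniformly in $L\ge1$. All multipliers have
modulus $1$, so $G$ has the law of $F$. Translating and scaling back, we
obtain displacements $d(x)$, $x\in\Xi$, which are functions of $F$, such
that $\Xi':=\{x+d(x):x\in\Xi\}$ has the law of $\Xi$. For large $L$, all
points of $I_L$ have distance at least $L$ from $La$. On the event
$\{R\le\sqrt L/12\}$, whose probability tends to $1$, we therefore have
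$\sup_x|d(x)|\le\sqrt L/4$ and, by \eqref{emove},
\begin{align*}
d(x)=\sqrt t\,\theta L^{-1}U(x/L)+O(L^{-5/4}),\quad x\in I_L.
\end{align*}
Define $c_L\in H_L$ as $d/\sqrt t$ on this event and as $\theta U_L$
otherwise. Then
$\|c_L-\theta U_L\|^2\le C\,\Xi(W_{L+\sqrt L})L^{-5/2}\to0$ in probability.

Attach the mark $Y_x$ to the point $x+d(x)$. The marked versions of $\Xi$
and $\Xi'$ have the same law. The version of $X_L(V)$ built from $\Xi'$
differs from $X_L(V)$ by a term that tends to zero in probability, since
$V$ is Lipschitz and $\sup_x|d(x)|/L\to0$ on the above event. Using
\eqref{elocal}, and then the Cameron--Martin formula in $H_L$, we get
\begin{align*}
\BE\big[\chi_L(\eta)\te^{\ti X_L(V)}\big]
&=\BE\big[\tilde\chi_L(Y+c_L)\te^{\ti\langle Y,V_L\rangle}\big]+o(1)\\
&=\BE\big[\tilde\chi_L(Y)\te^{\ti\langle Y-c_L,V_L\rangle}
\te^{\langle Y,c_L\rangle-\|c_L\|^2/2}\big]+o(1).
\end{align*}
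The last exponential has mean $1$ and converges in distribution to a
variable with mean $1$. It is therefore uniformly integrable. Passing to
the limit gives
\begin{align*}
\Lambda(V)=\BE\Big[\chi^*\exp\Big(\ti X(V)+\theta X(U)
+\tfrac12\|V\|^2-\ti\theta\langle U,V\rangle-\tfrac12\theta^2\|U\|^2\Big)\Big]
\end{align*}
for all real $\theta$. The right-hand side is an entire function of
$\theta$, so the identity also holds for $\theta=\ti\sigma$. This is
\eqref{einv}.

Let $H_0$ be the closure of $\{\nabla h:h\in\cD\}$ in $H$. Suppose that
$V\in H$ is orthogonal to all $U^a$ with $|a|>2$, and extend $V$ by zero to
$\R^2$. The field $U^a$ is a constant multiple of the rotated gradient of
$\te^{-|y-a|^2}$. Hence the convolution of the distribution
$\operatorname{curl}V$ with $\te^{-|y|^2}$ vanishes for $|a|>2$. Being real
analytic, it vanishes everywhere, and taking Fourier transforms gives
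$\operatorname{curl}V=0$ on $\R^2$. Thus $V=\nabla h$ for some
$h\in H^1_{\rm loc}(\R^2)$. The function $h$ is constant on the connected
set $\R^2\setminus W$, and we may take this constant to be $0$. Then $h$
belongs to the Sobolev space $H_0^1$ of the open square, so $V\in H_0$.

We have shown that the closed span of the $U^a$ contains $H_0^\perp$. By
\eqref{einv}, it follows that $\Lambda(V)=\Lambda(V_0)$, where $V_0$ is the
orthogonal projection of $V$ onto $H_0$. Since $X(V_0)$ is a function of
$\Phi$ and $X(V-V_0)$ is independent of $\Phi$, this means that
\begin{align*}
\BE\big[\chi^*\te^{\ti X(V)}\big]
=\BE\big[\chi^*\,\BE[\te^{\ti X(V)}\mid\Phi]\big]
=\BE\big[\BE[\chi^*\mid\Phi]\,\te^{\ti X(V)}\big],\quad V\in H.
\end{align*}
The variables $\te^{\ti X(V)}$ span a dense subspace of the square
integrable functions of $X$, so the assertion follows.
\end{proof}

For a statistic $(\chi_L)$ and a bounded measurable function $\chi$ on
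$\R^{\cD}$, we write $\chi_L\rightharpoonup\chi$ if
\begin{align}\label{eweak}
\BE\big[\chi_L(\eta)\te^{\ti\Phi_L(\eta,h)}\big]
\to\BE\big[\chi(\Phi)\te^{\ti\Phi(h)}\big],\quad h\in\cD.
\end{align}
This determines $\chi$ up to $P$-null sets. By \eqref{elinear} and
Lemma~\ref{lsuff}, every statistic converges in this sense along a
subsequence, and the limit of a test can be chosen with values in $[0,1]$.
If $\chi_L\rightharpoonup\chi$, then every limit in Lemma~\ref{lsuff}
satisfies
\begin{align}\label{econd}
\BE[\chi^*\mid X]=\chi(\Phi).
\end{align}

\subsection{Deletion of one point}

From now on, let $t>t_c$. Define
\begin{align*}
u(y):=\frac{y}{2\pi|y|^2},\qquad u_z:=\frac{u(\cdot-z)}{\sqrt t},\qquad
K(z,z'):=\int_Wu_z(y)\cdot u_{z'}(y)\,\D y.
\end{align*}
The field $u_z$ is integrable on $W$, but it is not in $H$. Still, the map
that sends $V$ to the function
$z\mapsto\langle u_z,V\rangle:=\int_Wu_z(y)\cdot V(y)\,\D y$ is a bounded
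operator from $H$ to $L^2(W)$. We fix an orthonormal basis $V^1,V^2,\dots$
of $H$ that consists of polynomial fields. We identify $X$ with
$(X(V^i))_i$, and $X+u_z$ with $(X(V^i)+\langle u_z,V^i\rangle)_i$. Since
$\operatorname{div}u=\delta_0$, we have
\begin{align}\label{ediv}
\sqrt t\,\langle u_z,\nabla h\rangle=-h(z),\quad h\in\cD.
\end{align}
Thus replacing $X$ by $X+u_z$ replaces $\Phi$ by $\Phi-\delta_z$.

The next lemma collects what we need from the theory of multiplicative
chaos. For a measure $M$, we write $M(b):=\int b\,\D M$.

\begin{lemma}\label{lchaos}
Let $v_L\colon W\to H$ be measurable maps, each of them bounded and with
values in a finite-dimensional subspace, and put
$K_L(z,z'):=\langle v_L(z),v_L(z')\rangle$. Suppose that
$\langle v_L(\cdot),V\rangle\to\langle u_\cdot,V\rangle$ in $L^2(W)$ for
each $V\in H$, that $K_L\to K$ almost everywhere, and that
\begin{align}\label{ekernel}
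|K_L(z,z')|\le\kappa\log\frac1{|z-z'|+1/L}+C
\end{align}
for some $\kappa\in(0,4)$. Let
\begin{align}\label{eML}
M_L(\D z):=\exp\big(X(v_L(z))-\|v_L(z)\|^2/2\big)\,\D z.
\end{align}
Then there is an $X$-measurable random measure $M$ on $W$ such that
$M_L(b)\to M(b)$ in $L^1(\BP)$ for each bounded measurable $b$. It is
characterized by
\begin{align}\label{eshift}
\BE[f(X)M(b)]=\int_Wb(z)\,\BE f(X+u_z)\,\D z
\end{align}
for bounded measurable $f$ and $b$. Moreover, $M(W)>0$ almost surely.
\end{lemma}

\begin{proof}
For a suitable constant $C'>0$, we have
\begin{align*}
K_L(z,z')\le C'+\kappa\int_1^L\te^{-r^2|z-z'|^2}\,\frac{\D r}r.
\end{align*}
The right-hand side is the covariance of a Gaussian field with independent
increments in $L$. Let $M'_L$ be the associated measure, defined as in
\eqref{eML}. We use two results of Kahane \cite{Kah85}; see also
\cite[Section 2]{RV14}. First, since $\kappa$ is less than twice the
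dimension, the martingale $M'_L(W)$ is uniformly integrable and has an
almost surely positive limit. Second, the pointwise order of the
covariances implies $\BE g(M_L(W))\le\BE g(M'_L(W))$ for convex Lipschitz
functions $g$ on $[0,\infty)$. (This inequality holds for finite sums, and
it passes to our integrals by the law of large numbers.) The choice
$g(x)=(x-a)_+$ shows that the variables $M_L(W)$ are uniformly integrable.

Shamov's approximation theorem \cite[Theorem 25]{Sha16} has three
hypotheses: uniform integrability of the total masses, convergence in
measure of $\langle v_L(\cdot),V\rangle$ for each $V\in H$, and convergence
in measure of $K_L$ to the covariance kernel of the limit. All three hold
here. The conclusion is that $M_L(b)\to M(b)$ in $L^1(\BP)$, where $M$ is
the chaos of the limiting field. The characterization \eqref{eshift} is
\cite[Theorem 17]{Sha16}. Finally, take $g(x)=\te^{-ax}$, and let
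$L\to\infty$ and then $a\to\infty$. This gives $\BP(M(W)=0)=0$.
\end{proof}

\begin{proposition}\label{pdelete}
Let $t>t_c$. Then $P_1$ and $P$ are equivalent. If
$\chi_L\rightharpoonup\chi$ and $b\colon W\to\C$ is continuous, then
\begin{align}\label{edelete}
\frac1{L^2}\,\BE\sum_{y\in\eta\cap W_L}b(y/L)\,\chi_L(\eta\setminus\{y\})
\to\int_Wb(z)\,\BE\chi(\Phi-\delta_z)\,\D z.
\end{align}
\end{proposition}

\begin{proof}
We may assume that $|\chi_L|\le1$ and $|b|\le1$. Extend $b$ by zero outside
$W$.

{\em Step 1: coupling with the Palm distributions.} For
$y=x+\sqrt t\,Y_x$, replace $b(y/L)$ by $b(x/L)$. By Campbell's formula and
the continuity of translations in $L^1(\R^2)$, this changes the left-hand
side of \eqref{edelete} by $o(1)$. By the refined Campbell theorem, the
left-hand side therefore equals
\begin{align}\label{ecampbell}
\int_Wb(z)\,\BE\chi_L(\eta^{!,Lz})\,\D z+o(1).
\end{align}
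Here $\eta^{!,w}$ is the reduced Palm version of $\Xi$ at $w$, perturbed as
in \eqref{eexample}.

For each $w\in\C$, apply Lemma~\ref{lmove} to $F_{\sqrt\pi w}$ with
$\psi(r):=-\frac12\log(1+r)$ and $\xi':=\hat\xi$. We use the same variable
$\hat\xi$ for all $w$, independent of $F$ and of the marks. By (iv), we
obtain displacements $d_w(x)$, $x\in\Xi$, such that $\{x+d_w(x):x\in\Xi\}$
has the reduced Palm distribution of $\Xi$ at $w$. The main term of
$d_w(x)$ given by \eqref{emove} is
\begin{align*}
\frac{x-w}{2(1+\pi|x-w|^2)}=u(x-w)+O(|x-w|^{-3}).
\end{align*}
Since $t>t_c$, we can fix $\delta>0$ such that
\begin{align*}
\kappa:=\frac{(1+\delta)^3}{2\pi t}<4.
\end{align*}
By Lemma~\ref{lmove} and the ergodic theorem, there is an almost surely
finite $R_w\ge1$ such that
\begin{align}
|d_w(x)|&\le3R_w,&&x\in\Xi,\label{ed1}\\
|d_w(x)-u(x-w)|&\le C|x-w|^{-5/4}\le\delta|u(x-w)|,&&|x-w|\ge R_w,\label{ed2}\\
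\Xi(B(w,r))&\le(1+\delta)\pi r^2,&&r\ge R_w.\label{ed3}
\end{align}
We take $R_w$ to be a fixed measurable function of
$(F_{\sqrt\pi w},\hat\xi)$. Its law then does not depend on $w$, and all
these objects are jointly measurable in $w$ and the randomness.

Let $\ell_L$ be the smallest positive integer such that the inequality in
\eqref{ed3} holds for all $w\in W_L$ and all $r\in[\ell_L,3L]$. Since $\Xi$
satisfies \eqref{elln} almost surely, we have $\ell_L/L\to0$ almost surely.
Fix a number $R_*\ge1$, and define $v_L(z)\in H_L$, for $z\in W$, by
\begin{align*}
v_L(z)_x:=\frac1{\sqrt t}
\begin{cases}
d_{Lz}(x),&\text{if }R_{Lz}\le R_*,\\
u(x-Lz)\,\I\{|x-Lz|\ge\ell_L\},&\text{otherwise}.
\end{cases}
\end{align*}
Put $M_L(\D z):=\exp(\langle Y,v_L(z)\rangle-\|v_L(z)\|^2/2)\,\D z$. By
\eqref{elocal}, \eqref{ed1} and the Cameron--Martin formula,
\begin{align}\label{eLR}
\Big|\int_Wb(z)\,\BE\chi_L(\eta^{!,Lz})\,\D z-\BE\big[\tilde\chi_L(Y)M_L(b)\big]\Big|
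\le2\,\BP(R_0>R_*)+o(1).
\end{align}

{\em Step 2: the covariance kernel.} In this step and the next, we fix a
realization of $(F,\hat\xi)$ for which $\Xi$ satisfies \eqref{elln}.
Constants may depend on $t$, $\delta$ and $R_*$. In both cases of the
definition of $v_L$, we have, with sums over $x\in I_L$,
\begin{align}
|v_L(z)_x|&\le\frac C{1+|x-Lz|},\label{ev1}\\
\sum_{|x-Lz|<r}|v_L(z)_x|&\le Cr,&&r\ge1,\label{ev2}\\
\sum_{|x-Lz|\ge r}|v_L(z)_x|^2&\le\kappa\log\frac Lr+C,&&1\le r\le3L.\label{ev3}
\end{align}
To check this, let $r_0:=R_*$ in the first case and $r_0:=\ell_L$ in the
second. The bound \eqref{ev1} is immediate. The points in $B(Lz,r_0)$
contribute at most $C$ to either sum, by \eqref{ed1} and \eqref{ed3} in the
first case and trivially in the second. All other points satisfy
$|v_L(z)_x|\le(1+\delta)/(2\pi\sqrt t\,|x-Lz|)$. Moreover,
$I_L\subset B(Lz,3L)$, and the counting bound \eqref{ed3} holds for radii
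in $[r_0,3L]$. Integration by parts now gives \eqref{ev2}, as well as
\begin{align*}
\sum_{|x-Lz|\ge r}|x-Lz|^{-2}\le2\pi(1+\delta)\log\frac{3L}r+C,\quad r_0\le r\le3L,
\end{align*}
which implies \eqref{ev3}.

Let $K_L(z,z'):=\langle v_L(z),v_L(z')\rangle$ and $r:=1+L|z-z'|$. A point
of $B(Lz,r)\cup B(Lz',r)$ is within distance $2r$ of both centers, and at
distance at least $(r-1)/2$ from one of them. By \eqref{ev1} and
\eqref{ev2}, these points contribute at most $C$ to $|K_L(z,z')|$. For the
remaining points, we use the Cauchy--Schwarz inequality and \eqref{ev3}.
This proves \eqref{ekernel}.

Now let $z\ne z'$ and $0<\varepsilon<|z-z'|/2$. For large $L$, the points
within distance $\varepsilon L$ of $Lz$ or $Lz'$ contribute at most
$C\varepsilon/|z-z'|$ to $K_L(z,z')$, again by \eqref{ev1} and \eqref{ev2}.
On the other points, $Lv_L(z)_x-u_z(x/L)\to0$ uniformly, by \eqref{ed2} and
$\ell_L=o(L)$, and likewise for $z'$. Using \eqref{elln} and letting
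$\varepsilon\to0$, we obtain $K_L(z,z')\to K(z,z')$. The same argument
shows that
\begin{align}\label{evV}
\langle v_L(z),V_L\rangle\to\langle u_z,V\rangle
\end{align}
for each smooth $V$. By \eqref{ev2}, this convergence is bounded.

{\em Step 3: convergence of the likelihood ratio.} There are linear
isometries $J_L\colon H_L\to H$ with $J_LV^i_L\to V^i$ for each $i$.
Indeed, apply the Gram--Schmidt procedure to $V^1_L,\dots,V_L^{n_L}$, extend
the result to an orthonormal basis of $H_L$, and map the $i$-th basis
vector to $V^i$. By \eqref{egram}, this works if $n_L\to\infty$ slowly
enough. Another use of \eqref{egram} shows that $J_LV_L\to V$ for every
smooth $V$.

The operator $V\mapsto\langle J_Lv_L(\cdot),V\rangle$ from $H$ to $L^2(W)$
has squared norm at most $\|K_L\|_{L^2(W\times W)}$, which is bounded in
$L$ by \eqref{ekernel}. Hence \eqref{evV} implies
$\langle J_Lv_L(\cdot),V\rangle\to\langle u_\cdot,V\rangle$ in $L^2(W)$,
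first for smooth $V$ and then for all $V\in H$. Thus Lemma~\ref{lchaos}
applies to $J_Lv_L$. We can realize $Y$ by setting
$\langle Y,y\rangle:=X(J_Ly)$ for $y\in H_L$. It follows that
\begin{align}\label{ejoint}
\big(M_L(b),M_L(W),X_L\big)\longrightarrow\big(M(b),M(W),X\big)
\end{align}
in finite-dimensional distributions, conditionally on $(F,\hat\xi)$. By
\eqref{eshift}, the limit depends neither on $(F,\hat\xi)$ nor on $R_*$.
Therefore \eqref{ejoint} also holds unconditionally. As
$\BE M_L(W)=1=\BE M(W)$, the variables $M_L(W)$, and hence $M_L(b)$, are
uniformly integrable.

By \eqref{ediv} and \eqref{eshift}, the measure $P_1$ has the density
$\BE[M(W)\mid\Phi]$ with respect to $P$. This density is positive, which
proves the first assertion.

{\em Step 4: conclusion.} With probability tending to $1$, we have
$\tilde\chi_L(Y)=\chi_L(\eta)$. Every subsequence has a further subsequence
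along which $(\chi_L(\eta),M_L(b),X_L)$ converges jointly. By
\eqref{ejoint}, the limit has the form $(\chi^*,M(b),X)$, where $M(b)$ is
the function of $X$ from Lemma~\ref{lchaos}. Uniform integrability,
\eqref{econd}, \eqref{eshift} and \eqref{ediv} now give
\begin{align*}
\BE\big[\tilde\chi_L(Y)M_L(b)\big]\to\BE[\chi^*M(b)]
=\BE[\chi(\Phi)M(b)]=\int_Wb(z)\,\BE\chi(\Phi-\delta_z)\,\D z.
\end{align*}
The limit depends neither on the subsequence nor on $R_*$. Combining this
with \eqref{ecampbell} and \eqref{eLR}, and letting $R_*\to\infty$, we
obtain \eqref{edelete}.
\end{proof}

\subsection{Independent thinning}

Several deletions can be treated one at a time, without Palm distributions
of higher order. For a bounded measurable $\chi$ on $\R^{\cD}$, let
$D\chi(\Psi):=\int_W\chi(\Psi-\delta_z)\,\D z$. Then
$\int D^n\chi\,\D P=\int\chi\,\D P_n$.

\begin{corollary}\label{citerate}
Let $t>t_c$. If $\chi_L\rightharpoonup\chi$, then
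$D_L\chi_L\rightharpoonup D\chi$.
\end{corollary}

\begin{proof}
Fix $h\in\cD$, and put
$\chi'_L(\mu):=\chi_L(\mu)\te^{\ti\Phi_L(\mu,h)}$ and
$\chi'(\Psi):=\chi(\Psi)\te^{\ti\Psi(h)}$. By \eqref{eweak}, we have
$\chi'_L\rightharpoonup\chi'$. Note that
$\Phi_L(\eta,h)=\Phi_L(\eta\setminus\{y\},h)+h(y/L)$ for $y\in\eta$, and
recall that $\eta(W_L)/L^2\to1$ in $L^1(\BP)$. Proposition~\ref{pdelete}
with $b=\te^{\ti h}$ therefore gives
\begin{align*}
\BE\big[D_L\chi_L(\eta)\te^{\ti\Phi_L(\eta,h)}\big]
&=\frac1{L^2}\,\BE\sum_{y\in\eta\cap W_L}\te^{\ti h(y/L)}\chi'_L(\eta\setminus\{y\})+o(1)\\
&\to\int_W\te^{\ti h(z)}\,\BE\chi'(\Phi-\delta_z)\,\D z
=\BE\big[D\chi(\Phi)\te^{\ti\Phi(h)}\big].\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ttransition}\,b)]
Since $P_1\ll P$, the operator $D$ preserves the class of nonnegative
functions that vanish $P$-almost everywhere. By induction, $P_n\ll P$ for
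all $n$, and so $Q\ll P$. Conversely, $Q\ge\te^{-\lambda}P$. Together with
Proposition~\ref{pdelete}, this proves that the three measures are
equivalent. Absolute continuity also gives $p^*\to0$ as $\zeta\to0$. If a
maximizer $\varphi$ in \eqref{epstar} attained \eqref{eoracle}, it would
equal $1$ almost everywhere with respect to $P_1$, and hence with respect
to $P$. This contradicts $\zeta<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tenvelope}\,b) and Corollary~\ref{cone}\,b)]
For $t\le t_c$, the bound in the theorem is the oracle bound, by
Theorem~\ref{ttransition}\,a). Let $t>t_c$, and let $(\varphi_L)$ be a
test. Every subsequence has a further subsequence along which
$\varphi_L\rightharpoonup\varphi$ for some $\varphi$ with values in
$[0,1]$. By Corollary~\ref{citerate}, we have
$D_L^n\varphi_L\rightharpoonup D^n\varphi$ for each $n$. Taking $h=0$ in
\eqref{eweak} and using \eqref{epoisson}, we obtain
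\begin{align*}
\BE\varphi_L(\eta)\to\int\varphi\,\D P,\qquad
\BE\varphi_L(\eta_L^-)\to\int\varphi\,\D P_1,\qquad
\BE\varphi_L(\eta_{L,\lambda})\to\int\varphi\,\D Q.
\end{align*}
If the first limit is at most $\zeta$, then the third is at most
$p^*(t,\lambda,\zeta)$. This proves the theorem. By
Theorem~\ref{ttransition}\,b), if one of the three limits is zero, then so
are the other two. This proves the corollary.
\end{proof}

\section{Final remarks}

Theorem~\ref{tenvelope} describes what can be guaranteed from the
coefficient $t$ and the central limit theorem \eqref{eclt}. The answer
stays the same if one also assumes isotropy and the cumulant condition
\eqref{ebrill}, because $\eta^{(t)}$ has both properties. Particular
members of $\cG_t$ may be easier to test. For instance, the uniformly
randomized lattice has $t=1/12>t_c$, but once its grid is known, a deletion
is visible as an empty cell. We do not know whether the bound $p^*$ holds
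for the matching process simulated in \cite{KLH}. Those simulations were
also run on a torus, whereas our theorems concern a window of a stationary
process.

All our results are asymptotic. The scan test was designed for a short
proof, with $L\to\infty$ before $n\to\infty$, and it is not calibrated for
finite samples. Proposition~\ref{pphase} suggests that a practical
improvement of the test in \cite{KLH} should use the phases of the Fourier
coefficients.

We expect the bound $p^*$ to hold for the Ginibre process as well. More
generally, the planar Coulomb gas with pair weights $|x-y|^\beta$ is
expected to have $t=1/(2\pi\beta)$. The value $t_c$ then corresponds to
$\beta=4$, the coupling at which the logarithmic energy of a free charge
balances the entropy of its position in the argument of Kosterlitz and
Thouless \cite{KT73}. A proof for these processes would need a substitute
for the independent perturbations used in Section~\ref{sarbitrary}.

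\section{Appendices}

\subsection{Proof of Proposition \ref{pclt} (central limit theorem)}\label{aclt}

The function $S$ is bounded, so $S(k)\le C|k|^2$ for all $k$. By
\eqref{evar}, we have $\Var\eta(h)\le C\|\nabla h\|_2^2$, and dominated
convergence gives $\Var\Phi_L(\eta,h)\to t\|\nabla h\|_2^2$. It remains to
show that the cumulants of each order $m\ge3$ tend to zero.

Let $\nu_m$ be the ordinary cumulant measure, defined by
\begin{align*}
\Cum\big(\eta(f_1),\dots,\eta(f_m)\big)=\int f_1(x_1)\cdots f_m(x_m)\,\D\nu_m.
\end{align*}
It is a finite sum of images of factorial cumulant measures under diagonal
embeddings. Hence it is symmetric and invariant under joint shifts, and
its reduced version satisfies \eqref{ebrill}.

In the plane, there are $g_n\in C_c^\infty(\R^2)$ with $0\le g_n\le1$,
$g_n\to1$ pointwise, and $\|\nabla g_n\|_2\to0$; cf.\ \cite{GP17}. Then
$\Var\eta(g_n)\to0$. A joint cumulant is the covariance of its last
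argument with a polynomial in the other arguments. Taking $f_m=g_n$ and
letting $n\to\infty$, we obtain the sum rule
\begin{align}\label{esum}
\int f_1(x_1)\cdots f_{m-1}(x_{m-1})\,\D\nu_m=0
\end{align}
for bounded $f_i$ with compact support. By dominated convergence, it is
enough that one of the $f_i$ has compact support.

Put $h_L:=h(\cdot/L)$, and expand
$\big(\sum_{i<m}(h_L(x_i)-h_L(x_m))\big)^m$ as a polynomial in
$h_L(x_1),\dots,h_L(x_m)$. The product of all $m$ variables has the
coefficient $m!(1-m)$. Every other monomial omits a variable, so its
integral vanishes by \eqref{esum} and symmetry. Thus the $m$-th cumulant of
$\eta(h_L)$ equals
\begin{align*}
\frac1{m!(1-m)}\int\Big(\sum_{i<m}\big(h_L(x_i)-h_L(x_m)\big)\Big)^m\,\D\nu_m.
\end{align*}
For $y\in\R^2$, we have
\begin{align*}
\int|h_L(x+y)-h_L(x)|^m\,\D x\le CL^2\min(1,|y|/L)^m\le C|y|^2\min(1,|y|/L)^{m-2}.
\end{align*}
By \eqref{ebrill} and dominated convergence, the cumulant tends to zero.
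\qed

\subsection{Proof of Lemma \ref{lmove} (displacement of the zeros)}\label{amove}

Constants depend only on $c_0$. The index $j$ denotes an integer larger
than a sufficiently large such constant. Let $\varepsilon:=1/30$ and
$A_j(b):=\{z:||z|-j|\le b\}$. For an entire function $f$, put
$f^*(z):=|f(z)|\te^{-|z|^2/2}$, so that $|f_w(z)|=f^*(w+z)\te^{|z|^2/2}$.
Since $|f_w|^p$ is subharmonic,
\begin{align}\label{esub}
f^*(w)^p\le C_p\int_{B(w,1)}f^*(z)^p\,\D z,\quad p\ge1.
\end{align}
Near the circle of radius $j$, the function $G$ is close to a multiple of a
dilation of $F$. To express this, let $a_j:=\psi'(j^2)=O(j^{-2})$ and
\begin{align*}
G_j(z):=\te^{j^2a_j-\psi(j^2)}\,G(\te^{-a_j}z).
\end{align*}

{\em Step 1: three probable events.} We claim that, with probability at
least $1-Cj^{-3/2}$, the following statements hold:
\begin{enumerate}
\item[(E1)] $(G_j-F)^*\le j^{-2+\varepsilon}$ on $A_j(4)$;
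\item[(E2)] $F^*\le j^\varepsilon$ on $A_j(6)$;
\item[(E3)] no $w\in A_j(4)$ satisfies both $|F_w(0)|\le j^{-4/3}$ and
$|F_w'(0)|\le j^{-2/3}$.
\end{enumerate}

Put $\Delta(n):=\psi(n)-\psi(j^2)-(n-j^2)a_j$. Then
\begin{align}\label{ediff}
G_j(z)-F(z)=\sum_{n=0}^\infty\big(\te^{\Delta(n)}-1\big)\xi_n\frac{z^n}{\sqrt{n!}}
+\te^{\Delta(0)}\big(\te^{-\psi(0)}\xi'-\xi_0\big).
\end{align}
By \eqref{epsi}, we have $|\Delta(n)|\le C\log j$ for $n<j^2/2$, and
\begin{align*}
|\Delta(n)|\le C\min\Big(\frac{(n-j^2)^2}{j^4},\,1+\frac n{j^2}\Big),\quad n\ge j^2/2.
\end{align*}
Let $f$ denote the series in \eqref{ediff}. Let $z\in A_j(5)$, and let $N$
be a Poisson variable with mean $|z|^2$. The Gaussian variable
$f(z)\te^{-|z|^2/2}$ has variance $\BE|\te^{\Delta(N)}-1|^2$. By the
Cauchy--Schwarz inequality, this is at most
\begin{align*}
Cj^{-8}\big(\BE(N-j^2)^8\big)^{1/2}\big(\BE\te^{CN/j^2}\big)^{1/2}
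+j^C\,\BP(N<j^2/2)\le Cj^{-4}.
\end{align*}
By \eqref{esub}, it follows that
$\BE\sup_{A_j(4)}(f^*)^p\le C_pj^{1-2p}$. In the same way,
$\BE\sup_{A_j(6)}(F^*)^p\le C_pj$. On $A_j(4)$, the last term of
\eqref{ediff} contributes at most $j^C\te^{-j^2/4}(|\xi'|+|\xi_0|)$ to
$(G_j-F)^*$. Markov's inequality, with $p=3/\varepsilon$ for the two
suprema, now shows that (E1) and (E2) fail with probability $O(j^{-2})$.

On (E2), Cauchy's estimates give
\begin{align}\label{esecond}
|F_w''(z)|\le Cj^\varepsilon,\quad w\in A_j(4),\ |z|\le1.
\end{align}
Suppose that (E2) holds and that $w$ violates (E3). For $|z|\le j^{-2/3}$,
we then have $|F_w(z)|\le Cj^{-4/3+\varepsilon}$ and
$|F_w'(z)|\le Cj^{-2/3+\varepsilon}$. The functions $F_{w+z}$ and
$(F_w)_z$ differ by a constant factor of modulus $1$. Hence
$|F_{w+z}(0)|\le|F_w(z)|$ and $|F'_{w+z}(0)|\le|F_w'(z)|+|zF_w(z)|$. Thus
the set
\begin{align*}
\big\{w'\in A_j(5):|F_{w'}(0)|\le Cj^{-4/3+\varepsilon},\
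|F'_{w'}(0)|\le Cj^{-2/3+\varepsilon}\big\}
\end{align*}
has area at least $\pi j^{-4/3}$. Since $(F_{w'}(0),F'_{w'}(0))$ has the law
of $(\xi_0,\xi_1)$, the expected area of this set is at most
$Cj^{-3+4\varepsilon}$. The event in question therefore has probability at
most $Cj^{-5/3+4\varepsilon}\le Cj^{-3/2}$. This proves the claim.

Let $J$ be the smallest admissible index such that (E1)--(E3) hold for all
$j\ge J$, and set $R:=J+2$. Then $\BP(R>r)\le Cr^{-1/2}$. The rest of the
proof is deterministic.

{\em Step 2: the distant zeros.} Let $j\ge J$, and put
\begin{align*}
\rho_j:=j^{-4/3+2\varepsilon}=j^{-19/15},\qquad r_j:=j^{-3/4}.
\end{align*}
Suppose that $w\in A_j(4)$ and $F^*(w)\le j^{-2+\varepsilon}$. By (E3), we
have $b:=|F_w'(0)|>j^{-2/3}$. By \eqref{esecond},
\begin{align*}
|F_w(z)-F_w(0)-F_w'(0)z|\le b|z|/2,\quad|z|\le r_j.
\end{align*}
Moreover, $|F_w(0)|<b\rho_j/2$. Rouch\'e's theorem shows that $F$ has a
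zero in $B(w,\rho_j)$. If $w$ is itself a zero, then the displayed bound
excludes further zeros within distance $r_j$. In view of (E1), we have
proved:
\begin{enumerate}
\item[(Z1)] each zero of $F$ in $A_j(4)$ is simple and has distance greater
than $r_j$ from all other zeros;
\item[(Z2)] $|G_j-F|<|F|$ at each point of $A_j(4)$ whose distance from the
zeros of $F$ is at least $\rho_j$.
\end{enumerate}

Let $x\in A_j(3)$ be a zero of $F$. By (Z1), (Z2) and Rouch\'e's theorem,
$G_j$ has exactly one zero $x_j$ in $B(x,\rho_j)$, and no other zero in
$B(x,r_j/2)$. Multiplication by $\te^{\pm a_j}$ moves the points of
$A_j(4)$ by $O(1/j)=o(r_j)$. Hence $\te^{-a_j}x_j$ is a simple zero of $G$,
and it is the unique zero of $G$ nearest to $x$. In particular, it does not
depend on the choice of $j$. We denote it by $\tau_0(x)$.

This defines $\tau_0$ on all zeros with $|x|\ge J-3$, and
$|\tau_0(x)-x|\le C/|x|$. By (Z1), the map $\tau_0$ is injective. Its range
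contains each zero $y$ of $G$ with $|y|\ge J-1$. Indeed, choose $j\ge J$
with $y\in A_j(1)$. Then $\te^{a_j}y\in A_j(2)$ is a zero of $G_j$, and by
(Z2) it lies within distance $\rho_j$ of a zero of $F$.

If $|x|\ge J$, choose $j\ge J$ with $x\in A_j(1)$. By \eqref{epsi}, we have
$\te^{-a_j}=1-\psi'(|x|^2)+O(j^{-3})$. Therefore
\begin{align}\label{efinal}
\tau_0(x)=x-x\psi'(|x|^2)+O(j^{-19/15}).
\end{align}

{\em Step 3: the remaining zeros.} Let $O$ be the union of $B(0,J)$ and of
the discs $B(x,\rho_J)$, where $x$ runs through the zeros of $F$ with
$J-3\le|x|\le J+\rho_J$. By (Z1), the boundary of $O$ has distance at least
$\rho_J$ from all zeros of $F$, and it lies in $A_J(1)$. By (Z2) and
Rouch\'e's theorem, $F$ and $G_J$ have the same number of zeros in $O$.
This is also the number of zeros of $G$ in $O':=\te^{-a_J}O$.

For a zero $x\in A_J(3)$, the disc $B(x,\rho_J)$ is contained in $O$ if
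$x\in O$, and it is disjoint from $O$ otherwise. Both $O$ and $O'$ contain
$B(0,J-1)$ and are contained in $B(0,J+1)$. It follows that, for every zero
$x$ with $|x|\ge J-3$, we have $x\in O$ if and only if $\tau_0(x)\in O'$. By
Step 2, $\tau_0$ is thus a bijection from the zeros of $F$ outside $O$ to
the zeros of $G$ outside $O'$.

Set $\tau:=\tau_0$ outside $O$, and match the zeros of $F$ in $O$ with those
of $G$ in $O'$ in lexicographic order. Then $\tau$ is a bijection, it
depends measurably on $(F,\xi')$, and $|\tau(x)-x|\le3R$ for all $x$. Since
$19/15>5/4$, the bound \eqref{emove} follows from \eqref{efinal}. \qed

\end{document}
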